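# A Sharp Admissibility Threshold for Minimum-Norm Least Squares with Many Normal Regressors

Claude

*Autonomous unpublished manuscript*

We study the prediction of a new response from $n\ge3$ observations in a normal linear model with $p\ge n$ regressors. Shrinkage is known to improve uniformly on the least squares predictor based on the Moore–Penrose inverse when the new regressor vector is drawn from the empirical distribution of the sample. We ask whether any uniform improvement is possible when it is drawn from the population. Suppose that there is no intercept, the regressors are normal with mean zero and unknown nonsingular covariance matrix, and the error variance is known. We prove that the least squares predictor is admissible if and only if $p>2n$. For $n+2\le p\le 2n$ we give a dominating predictor, which is nonlinear in the new regressor vector. For $p>2n$, every predictor that is not almost everywhere equal to least squares is strictly worse at some parameter value. With an intercept, an unknown mean and $n\ge4$, the threshold is $p>2(n-1)$ among predictors computed from centered data.

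*Key words and phrases:* Admissibility, Blyth's method, empirical Bayes method, many regressors, minimum-norm interpolation, prediction, random design, Stein phenomenon.

## 1 Introduction

We consider independent pairs $(x_i,y_i)$, $i=1,\ldots,N$, where $N=n+1$, which follow the model

$$y_i=x_i^t\beta+\varepsilon_i,\qquad x_i\sim\mathcal N_p(0,\Sigma),\qquad \varepsilon_i\sim\mathcal N(0,\sigma^2), \tag{1.1}$$

with $\varepsilon_i$ independent of $x_i$. The vector $\beta$ and the positive definite matrix $\Sigma$ are unknown. Unless otherwise stated, $\sigma^2>0$ is known and $p\ge n\ge 3$.

Let $X$ be the $n\times p$ matrix with rows $x_1^t,\ldots,x_n^t$, and let $y=(y_1,\ldots,y_n)^t$. A predictor of $y_N$ is any measurable function $\delta$ of $(X,y,x_N)$, and its prediction error is

$$R(\beta,\Sigma,\delta)=E[(\delta-y_N)^2], \tag{1.2}$$

the expectation being over all $N$ pairs. A predictor is admissible if no other has an error that is never larger and is smaller for some $(\beta,\Sigma)$. The minimum-norm least squares (LS) estimator and predictor are

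$$\widehat\beta=X^+y=X^t(XX^t)^{-1}y,\qquad \hat y=x_N^t\widehat\beta. \tag{1.3}$$

Srivastava and Kubokawa (2005) proposed six empirical Bayes alternatives to least squares for $p$ much larger than $n$. For three of them they proved uniform dominance, under conditions on the rank and singular values of the design. Following Copas (1983), they drew the new regressor vector from the empirical distribution of $x_1,\ldots,x_n$. Such a vector always lies in the row space of $X$, whereas under (1.1) with $p>n$ it almost surely does not. This raises the question whether their predictors, or any others, dominate least squares under (1.2).

We show that the answer changes at twice the sample size:

$$\hat y\ \text{ is admissible if and only if }\ p>2n. \tag{1.4}$$

When there are at least three regressors and enough observations to leave residual degrees of freedom, inadmissibility with normal regressors goes back to Stein (1960) and Baranchik (1973). Dicker (2012) obtained adaptive improvements when $p/n$ tends to a limit below one, and Huber and Leeb (2013) showed that James–Stein dominance can fail conditionally on $X$.

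For $p>n$, Bartlett *et al.* (2020) and Hastie *et al.* (2022) described the error of (1.3) in terms of $\beta$ and $\Sigma$. Kobak *et al.* (2020) and Wu and Xu (2020) found that the best ridge penalty can be zero or negative, and Freeman (2025) found that inflating $\widehat\beta$ can help. These results compare particular families of estimators at given parameter values, and so do not decide admissibility. We know of no earlier result that decides it in the model (1.1) for $p\ge n+2$.

Section 2 describes three competitors of $\hat y$, the last of which is new. Section 3 states the risk results. Section 4 treats cross-validation and unknown variance, and Section 5 concludes. The two theorems are proved in the Appendix.

## 2 Competing Predictors

Let $Z$ be the $N\times p$ matrix obtained by appending the row $x_N^t$ to $X$, and put

$$\tilde y=(y^t,y_N)^t,\qquad K_0=XX^t,\qquad K=ZZ^t,\qquad S=Z^tZ.$$

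Let $\rho=(I_p-X^+X)x_N$ be the part of $x_N$ outside the row space of $X$, and let $\alpha=(X^+)^tx_N$. The error made by LS is

$$e=y_N-\hat y=\rho^t\beta+\varepsilon_N-\sum_{i=1}^n\alpha_i\varepsilon_i. \tag{2.1}$$

The quantity $E\|\alpha\|^2$ lies between two positive multiples of $E\operatorname{tr}K_0^{-1}$, and $K_0$ lies between two positive multiples of a $\mathcal W_n(p,I_n)$ matrix. Hence $R(\beta,\Sigma,\hat y)$ is finite exactly when $p\ge n+2$, and then $E\|\widehat\beta\|^2$ is finite too. We assume $p\ge n+2$ in the rest of this section.

The vector $\widehat\beta+e\rho/\|\rho\|^2$ lies in the row space of $Z$ and fits all $N$ observations. Therefore

$$Z^+\tilde y=\widehat\beta+\frac{e\,\rho}{\|\rho\|^2},\qquad \tilde y^tK^{-1}\tilde y=\|\widehat\beta\|^2+\frac{e^2}{\|\rho\|^2}. \tag{2.2}$$

We also have $|K|=|K_0|\,\|\rho\|^2$, where $|\cdot|$ applied to a matrix denotes the determinant.

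### 2.1 Ridge regression predictor (RR)

Under the prior $\beta\sim\mathcal N_p(0,\lambda I_p)$, the Bayes predictor is

$$\hat y^{RR}=x_N^tX^t(K_0+\lambda^{-1}\sigma^2I_n)^{-1}y$$

for every $\Sigma$. It tends to $\hat y$ as $\lambda\to\infty$, so LS is a limit of Bayes rules.

### 2.2 James–Stein type predictor for spherical regressors (JS)

If $\Sigma$ is a multiple of $I_p$, the problem reduces to estimating $\beta$ under squared error loss. The estimator of Berger (1976) then takes the form

$$\widehat\beta^{JS}=\widehat\beta-\frac{(n-2)\sigma^2}{\|X^ty\|^2}\,X^ty.$$

By Stein's identity, its mean squared error is smaller than that of $\widehat\beta$ by $(n-2)^2\sigma^4E\|X^ty\|^{-2}$, however large $p$ is. Thus being a limit of Bayes rules is not enough, and a proof of admissibility must use the fact that $\Sigma$ is unknown.

### 2.3 Smallest-component predictor (SC)

Write the singular value decomposition of the augmented matrix as

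$$Z^t=ADF,\qquad A=(a_1,\ldots,a_N),\qquad D=\operatorname{diag}(d_1,\ldots,d_N), \tag{2.3}$$

where $A^tA=FF^t=I_N$ and $d_1>\cdots>d_N>0$. For a constant $\ell>0$, define

$$\hat y^{SC}=\hat y+c_n\left(\frac{\|\rho\|}{d_1}\right)^{n-1}\frac{(a_N^t\rho)(a_N^t\widehat\beta)}{\bigl(1+d_N^2\|\widehat\beta\|^2/\ell^2\bigr)^{(n+5)/2}},\qquad c_n=\frac1{n(n+1)(n+3)}. \tag{2.4}$$

The correction is concentrated on samples for which $d_N\|\widehat\beta\|$ is small. It is nonlinear in $x_N$. The device of adding the new regressor vector to the design before predicting is also used, for a different purpose, by Forster and Warmuth (2002).

## 3 Risk Properties of the Predictors

**Theorem 3.1** *In the model* (1.1), *let $n\ge3$ and $n+2\le p\le2n$. There is an $\ell_0>0$, depending only on $n$ and $p$, such that for $0<\ell\le\ell_0\sigma$,*

$$R(\beta,\Sigma,\hat y^{SC})<R(\beta,\Sigma,\hat y)$$

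*for every $\beta$ and every positive definite $\Sigma$.*

**Theorem 3.2** *In the model* (1.1), *let $n\ge3$ and $p\ge2n+1$, and fix $\sigma^2>0$. If a predictor $\delta$ satisfies*

$$R(\beta,\Sigma,\delta)\le R(\beta,\Sigma,\hat y)$$

*for every $\beta$ and every positive definite $\Sigma$, then $\delta=\hat y$ for Lebesgue almost all $(X,y,x_N)$.*

The following heuristic, which the proofs do not rely on, indicates where $2n$ comes from. Let the signal be of size $T\to\infty$. With probability of order $T^{-(p-n+1)}$, the matrix $X$ is so nearly singular that the noise in $\hat y$ is also of size $T$. Correcting it gains an amount of order $T^{-(p-n-1)}$. On the other hand, all $n$ responses are of order one with probability of order $T^{-n}$, and then a correction intended for weak signals is wrongly applied. The gain is of larger order than this cost exactly when $p\le2n$.

**Corollary 3.1** *Let $\sigma^2$ be known.*

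(1) *In the model* (1.1) *with $p\ge n\ge3$, the predictor $\hat y$ is admissible if and only if $p>2n$.*

(2) *If $n\ge3$ and $p>2n$, then $\hat y$ remains admissible when the common law of the $x_i$ ranges over any family of absolutely continuous distributions that contains all nonsingular $\mathcal N_p(0,\Sigma)$.*

(3) *Add an unknown intercept and an unknown mean of the $x_i$ to* (1.1), *and let $p\ge n-1\ge3$. Write $X_c,y_c$ for the centered data. Among predictors of the form $\bar y+\delta(X_c,y_c,x_N-\bar x)$, the predictor $\bar y+(x_N-\bar x)^tX_c^+y_c$ is admissible if and only if $p>2(n-1)$.*

For $p=n$ or $n+1$, LS has infinite error and the zero predictor dominates it. The rest of (1), and (2), follow at once from the theorems.

For (3), take an $(n-1)\times n$ matrix $H$ with $HH^t=I_{n-1}$ and $H\mathbf 1_n=0$. Then $(HX,Hy)$ is a one-to-one function of the centered data and consists of $n-1$ independent pairs from (1.1). The pair $(1+1/n)^{-1/2}(x_N-\bar x,\,y_N-\bar y)$ is a further independent one. Since $X_c^+y_c=(HX)^+Hy$, part (1) applies with $n-1$ in place of $n$.

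## 4 Cross-Validation and Unknown Variance

The biscuit dough data analyzed by Srivastava and Kubokawa (2005) have $n=40$ and $p=300$ or $700$. Both are far above the threshold $p\ge79$ of Corollary 3.1(3). At these dimensions, under the assumptions of that corollary, no predictor computed from centered data dominates minimum-norm least squares, even if it is given the true $\sigma^2$. This is consistent with their theorem, which uses a different criterion.

Their comparison on these data used leave-one-out cross-validation and did not assume $\sigma^2$ known. Each of these changes leads to a much easier admissibility problem, in which the threshold $2n$ does not appear.

**Proposition 4.1** (1) *Let $x_1,\ldots,x_N$ be fixed and linearly independent, let $\sigma^2$ be known, and let each $y_i$ be predicted from the design and the other responses. Then LS is admissible for the expected sum of the $N$ squared errors.*

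(2) *In the model* (1.1) *with $p\ge n+2$, if $\sigma^2$ is unknown and ranges over $(0,\infty)$, then $\hat y$ is admissible.*

**Proof.** (1) Take $\lambda\ge\sigma^2/d_N^2$ and a prior under which $Z\beta\sim\mathcal N_N(0,\lambda K-\sigma^2I_N)$. Marginally $\tilde y\sim\mathcal N_N(0,\lambda K)$. By (2.2), the conditional mean of each response given the others is its LS prediction. So LS is the almost everywhere unique Bayes rule, and its Bayes risk is finite.

(2) Let $\hat y+g$ be at least as good as $\hat y$, and average over $\beta\sim\mathcal N_p(0,I_p)$ with $\Sigma=I_p$. Then $Eg^2\le2E[ge]$. Given $Z$, the term $\rho^t\beta+\varepsilon_N$ in (2.1) has mean zero and is independent of $y$. Hence $Eg^2\le4\sigma^2E\|\alpha\|^2$. As $\sigma\to0$, the marginal density of $(Z,y)$ has a positive limit, so Fatou's lemma gives $g=0$ almost everywhere. ■

Part (1) shows that the improvement in Theorem 3.1 cannot hold conditionally on the unordered set of regressor vectors. It arises only after averaging over the design, as in the ancillarity paradox of Brown (1990). Part (2) shows that some knowledge of $\sigma$ is needed. By Theorem 3.1, a positive lower bound is enough.

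The prior in part (1) cancels the noise exactly, but it depends on the design and so is not available under (1.1). The proof of Theorem 3.2 imitates it to high order by joint priors on $(\beta,\Sigma)$. Two earlier ideas are related to this. Regressors of small variance act like a ridge penalty (Kobak *et al.* (2020)), and an unknown covariance matrix can make noise hard to tell from signal (Verzelen and Gassiat (2018)).

## 5 Concluding Remarks

In the model (1.1) with known error variance and $p\ge n\ge3$, uniform improvement on least squares remains possible up to $p=2n$ and no further. Admissibility for larger $p$ is not a recommendation, since $\hat y$ can be very poor at particular parameter values. It means that a preference for shrinkage must rest on information about $\beta$ or $\Sigma$, or on accepting a larger error somewhere.

The predictor (2.4) is designed to locate the threshold, and we do not claim that its gain is of practical size. Two questions remain open. One is whether a predictor linear in $x_N$ can dominate $\hat y$ for $n+2\le p\le2n$. The other is whether the restriction to centered data in Corollary 3.1(3) can be removed.

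## 6 Appendix

By rescaling the responses, $\beta$ and $\ell$, we take $\sigma=1$ throughout.

### Proof of Theorem 3.1

Write $\hat y^{SC}=\hat y+g$ and $d=d_N$. Since $\|\rho\|\le\|x_N\|\le d_1$, we have $|g|\le\|x_N\|\|\widehat\beta\|$, so $g$ is square integrable. We must show that $E[2ge-g^2]>0$.

*Step 1: the distribution of the decomposition.* Choose the signs of the singular vectors at random. In the coordinates (2.3), Lebesgue measure is a constant multiple of

$$\prod_i d_i^{\,p-N}\prod_{i<j}(d_i^2-d_j^2)$$

times Lebesgue measure for the $d_i$ and the invariant measures for $A$ and $F$; see Uhlig (1994). The density of $Z$ is proportional to $\exp(-\sum_id_i^2a_i^t\Sigma^{-1}a_i/2)$. Put $z=F\tilde y$, so that $z-DA^t\beta$ is standard normal and independent of $Z$. Two facts follow.

(a) The matrix $F$ is uniform on the orthogonal group and independent of $(A,D,z)$.

(b) Given $\mathcal G=(A,d_1,\ldots,d_n,z_1,\ldots,z_n)$, the variable $d$ has a density $d^{\,p-n-1}w(d)$, where $w$ is nonincreasing and vanishes beyond $d_n$. Given also $d$, we have $z_N\sim\mathcal N(\gamma d,1)$ with $\gamma=a_N^t\beta$.

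*Step 2: averaging over $F$.* Let $f$ be the last column of $F$. By (2.2), the last column of $Z^+=AD^{-1}F$ is $\rho/\|\rho\|^2$. Hence

$$\xi:=\frac{A^t\rho}{\|\rho\|}=\frac{D^{-1}f}{\|D^{-1}f\|},\qquad \|\rho\|=\|D\xi\|.$$

By (a), given $(A,D,z)$, the vector $\xi$ is distributed as the direction of an $\mathcal N_N(0,D^{-2})$ vector. Its density relative to the uniform distribution on the sphere is therefore

$$|D|\,\|D\xi\|^{-N}=|D|\,\|\rho\|^{-N}. \tag{6.1}$$

Put $v=(d/\ell)D^{-1}z$ and $u=v-(\xi^tv)\xi$. From (2.2),

$$e=(\ell/d)\|\rho\|\,\xi^tv,\qquad \widehat\beta=(\ell/d)Au.$$

Substitute these in (2.4), and use $\|\rho\|\le d_1$ and $\xi_N^2u_N^2\le1+\|u\|^2$ to bound $g^2$. This gives

$$2ge-g^2\ge\frac{c_n\ell^2\|\rho\|^N}{d^2d_1^{\,n-1}}\left\{\frac{2\xi_Nu_N\,\xi^tv}{(1+\|u\|^2)^{(n+5)/2}}-\frac{c_n}{(1+\|u\|^2)^{(n+1)/2}}\right\}. \tag{6.2}$$

The factor $\|\rho\|^N$ cancels against (6.1), so we need the mean of the expression in braces for uniform $\xi$.

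For uniform $\xi$, the variable $B=1-(\xi^tv)^2/\|v\|^2$ is $\mathrm{Beta}(n/2,1/2)$, and $\|u\|^2=B\|v\|^2$. Splitting $\xi$ into its components along and orthogonal to $v$ gives

$$E[\xi_Nu_N\,\xi^tv\mid\xi^tv]=n^{-1}B(1-B)(Nv_N^2-\|v\|^2).$$

A $\mathrm{Beta}(a,b)$ variable $B'$ satisfies $E(1+qB')^{-a-b}=(1+q)^{-a}$ for $q\ge0$. We use this with $(a,b)=(n/2+1,3/2)$ for the first term and with $(n/2,1/2)$ for the second. Since $E[B(1-B)]=n/\{(n+1)(n+3)\}$, the mean of the braces is

$$\frac2{(n+1)(n+3)}\cdot\frac{Nv_N^2-\|v\|^2-\eta(1+\|v\|^2)}{(1+\|v\|^2)^{(n+2)/2}},\qquad \eta=\frac1{2n}. \tag{6.3}$$

Define

$$r^2=\sum_{i\le n}\frac{z_i^2}{d_i^2},\qquad s^2=\ell^2+r^2d^2,\qquad G_s(x)=\frac{(n-\eta)x^2-(1+\eta)s^2}{(x^2+s^2)^{(n+2)/2}}.$$

As $v_N=z_N/\ell$ and $1+\|v\|^2=(z_N^2+s^2)/\ell^2$, the second fraction in (6.3) is at least $\ell^nG_s(z_N)$. Let $\overline G(\mu,s)$ be the mean of $G_s$ under $\mathcal N(\mu,1)$. Since $|D|/d^2=d_1\cdots d_n/d$, fact (b) and (6.1)–(6.3) yield

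$$E[2ge-g^2\mid\mathcal G]\ge C_{\mathcal G}\int_0^\infty d^{\,p-n-2}\,w(d)\,\overline G\Bigl(\gamma d,\sqrt{\ell^2+r^2d^2}\Bigr)\,\mathrm dd, \tag{6.4}$$

where $C_{\mathcal G}>0$ is a function of $\mathcal G$.

*Step 3: bounds on $\overline G$.* We have

$$\int\frac{x^2\,\mathrm dx}{(1+x^2)^{(n+2)/2}}=\frac1{n-1}\int\frac{\mathrm dx}{(1+x^2)^{(n+2)/2}},\qquad \frac{n-\eta}{n-1}>1+\eta,$$

so $\int G_1>0$. With $\phi$ the standard normal density,

$$s^{n-1}\overline G(0,s)=\int G_1(x)\phi(sx)\,\mathrm dx\longrightarrow\phi(0)\int G_1\qquad(s\to0).$$

Hence there are $s_0\in(0,1]$ and $C_1>0$, depending only on $n$, such that $\overline G(0,s)\ge C_1s^{1-n}$ for $s\le s_0$.

For general $\mu$, we have $\overline G(\mu,s)=\exp(-\mu^2/2)\int G_s(x)\cosh(\mu x)\phi(x)\,\mathrm dx$. As a function of $|x|$, $G_s$ changes sign once, from negative to positive, at some point $x_s$. Thus $G_s(x)\cosh(\mu x)\ge G_s(x)\cosh(\mu x_s)$, and

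$$\overline G(\mu,s)\ge C_1\exp(-\mu^2/2)\,s^{1-n}\qquad(s\le s_0). \tag{6.5}$$

For $s>s_0$, use $G_s(x)\ge-2s^{-n}I(|x|\le s)$. If $|\mu|>2s$, the event $|x|\le s$ has probability at most $\exp(-\mu^2/8)$. Treating $|\mu|\le2s$ and $|\mu|>2s$ separately, and using (6.5) for $s\le s_0$, we obtain

$$\overline G(\mu,s)\ge-C_2(|\mu|+s)^{-n}\qquad\text{for all }\mu\text{ and }s>0, \tag{6.6}$$

where $C_2$ depends only on $n$.

*Step 4: averaging over $d$.* In (6.4), substitute $\tau=(|\gamma|+r)d$, noting that $r>0$ almost surely. The weight $w$ becomes a nonincreasing function $\tilde w(\tau)$. The arguments of $\overline G$ satisfy

$$|\mu|\le\tau,\qquad s\le\ell+\tau,\qquad|\mu|+s\ge\tau.$$

Let $\tau_0=s_0/2$ and $\ell\le\tau_0$. By (6.5), the factor $\overline G$ is positive for $\tau\le\tau_0$. So the integral is positive if $\tilde w(\tau_0)=0$. Otherwise, by (6.5), (6.6) and the monotonicity of $\tilde w$, it is at least a positive multiple of

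$$C_1\exp(-1/2)\int_0^{\tau_0}\frac{\tau^{p-n-2}}{(\ell+\tau)^{n-1}}\,\mathrm d\tau-C_2\int_{\tau_0}^\infty\tau^{p-2n-2}\,\mathrm d\tau.$$

Because $p\le2n$, the second integral is finite and the first increases to infinity as $\ell\downarrow0$. The difference is therefore positive for all $\ell\le\ell_0(n,p)$. Then (6.4) is positive almost surely, which proves the theorem. ■

### Proof of Theorem 3.2

Write $\delta=\hat y+g$. We use the method of Blyth (1951), with a final step modeled on the finite-energy arguments of Brown (1971). Put

$$k=\lfloor(n-1)/2\rfloor,\qquad\text{so that}\qquad k+\tfrac12\le\frac n2\le2k+\tfrac12. \tag{6.7}$$

Fix $\omega>0$, to be chosen in Step 5. Below, $C$ and $c$ denote positive constants that do not depend on the data or on the prior scale $\lambda$. We ignore the null set on which $Z$ has rank less than $N$.

*Step 1: a space of signed priors.* Let $\mathcal U$ be the open set of symmetric $p\times p$ matrices $\Omega$ with all eigenvalues in $(\omega,3\omega/2)$. For $b\in\mathbb R^p$, let

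$$\psi(b)=\exp\bigl(-\sqrt{1+\|b\|^2}\bigr).$$

Each derivative of $\psi$ is bounded in absolute value by a multiple of $\psi$, and $\log\psi$ is 1-Lipschitz. Let $\mathcal H$ be the linear span of the functions $\chi(\Omega)\,\partial\psi(b)$, where $\chi\in C_c^\infty(\mathcal U)$ and $\partial$ is a partial derivative of any order, including zero.

For $h\in\mathcal H$, let $[h](Z,v)$ be the density in $v\in\mathbb R^N$ of the image, under $b\mapsto Zb$, of the signed measure

$$\left\{\int h(\Omega,b)\exp(-\operatorname{tr}\Omega S/2)\,\mathrm d\Omega\right\}\mathrm db.$$

For each $Z$ this is a Schwartz function of $v$. The image of $\psi(b)\,\mathrm db$ has the density

$$\Psi(v)=|K|^{-1/2}\int_{\ker Z}\psi(Z^+v+b')\,\mathrm db'.$$

This depends on $v$ only through $v^tK^{-1}v$, and $\log\Psi$ is Lipschitz with constant $1/d_N$. For each fixed $h\in\mathcal H$,

$$|[h]|\le C\exp(-\omega\operatorname{tr}S/2)\,\Psi. \tag{6.8}$$

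We claim that there is a linear map $L:\mathcal H\to\mathcal H$ such that

$$[Lh]=\tfrac12|K|\,\nabla_v^2[h], \tag{6.9}$$

where $\nabla_v^2$ is the Laplacian. Let $\operatorname{tr}_jS$ be the sum of the principal minors of $S$ of order $j$, with $\operatorname{tr}_0S=1$, and set

$$M(S)=\sum_{i=1}^N(-1)^{i-1}(\operatorname{tr}_{N-i}S)\,S^{i-1}.$$

Since $\operatorname{tr}_jS=\operatorname{tr}_jK$ and $ZS^{i-1}Z^t=K^i$, the Cayley–Hamilton theorem gives $ZM(S)Z^t=|K|I_N$. So applying $\frac12\sum_{i,j}M_{ij}(S)\,\partial^2/\partial b_i\partial b_j$ before taking the image has the same effect as applying $\frac12|K|\nabla_v^2$ afterwards.

The entries of $M(S)$ are polynomials in $S$. By integration by parts in $\Omega$, multiplication by such a polynomial amounts to applying a differential operator with constant coefficients to $\chi$. This defines $L$ and proves (6.9).

*Step 2: nonnegative priors that cancel the noise.* Take a nonzero $\chi_0\ge0$ in $C_c^\infty(\mathcal U)$, and put $h_0=\chi_0\psi$. For $j=1,\ldots,k$ in turn, the function

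$$q_j=\sum_{l=1}^jL^lh_{j-l}/l!$$

belongs to $\mathcal H$. We can therefore choose $\chi_j\in C_c^\infty(\mathcal U)$ with $\chi_j\psi\ge|q_j|$. Put $h_j=\chi_j\psi-q_j$. Then

$$h_j\ge0,\qquad\sum_{l=0}^jL^lh_{j-l}/l!=\chi_j\psi\qquad(0\le j\le k). \tag{6.10}$$

Let $T_s$ denote convolution in $v$ with $\mathcal N_N(0,sI_N)$. For $\lambda>0$, identify $v$ with $\tilde y/\sqrt\lambda$, and define

$$\kappa=\lambda|K|,\qquad m(Z,v)=\sum_{j=0}^k\kappa^{-j}\,T_{1/\lambda}[h_j].$$

We claim that

$$\iint(e-g)^2m\,\mathrm dv\,\mathrm dZ\le\iint e^2m\,\mathrm dv\,\mathrm dZ. \tag{6.11}$$

Indeed, $T_{1/\lambda}[h_j]$ is a nonnegative mixture of the densities of $(Z,v)$ in the model (1.1), with $\beta=\sqrt\lambda\,b$ and $\Sigma^{-1}=\Omega$. For $\zeta>0$,

$$|K+\zeta I_N|^{-j}=\zeta^{-Nj}\,E\exp\{-\operatorname{tr}WS/(2\zeta)\},$$

where $W$ is the sum of $2j$ outer products of independent $\mathcal N_p(0,I_p)$ vectors. Hence $|K+\zeta I_N|^{-j}T_{1/\lambda}[h_j]$ is also such a mixture, with $\Sigma^{-1}=\Omega+W/\zeta$. The hypothesis on $\delta$ gives the inequality (6.11) for this weight. Monotone convergence as $\zeta\downarrow0$, followed by summation over $j$, proves (6.11).

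Now expand $T_{1/\lambda}[h_j]$ to order $k-j$ in $1/\lambda$ by Taylor's formula, using the heat equation and (6.9). Collecting powers of $\kappa$ by (6.10), we get $m=m_0+m_1$, where

$$m_0=\sum_{j=0}^k\kappa^{-j}[\chi_j\psi],\qquad m_1=\kappa^{-k-1}\sum_{j=0}^k\int_0^1\frac{(1-s)^{k-j}}{(k-j)!}\,T_{s/\lambda}[L^{k-j+1}h_j]\,\mathrm ds.$$

The function $m_0$ depends on $v$ only through $v^tK^{-1}v$. By (2.2), it is an even function of $e$ when $Z,v_1,\ldots,v_n$ are fixed. Thus

$$\int e\,m_0\,\mathrm dv_N=0. \tag{6.12}$$

*Step 3: the excess Bayes risk at a given design.* Put

$$\bar e=\frac{\int e\,m\,\mathrm dv_N}{\int m\,\mathrm dv_N},\qquad Q(Z)=\int\bar e^{\,2}m\,\mathrm dv.$$

We show that

$$Q(Z)\le C\exp(-\omega\operatorname{tr}S/8)\,|K_0|^{-1}\min(\kappa^{-k},\kappa^{-2k-1}). \tag{6.13}$$

Let $P=1+(\operatorname{tr}S)^n$.

Suppose first that $\kappa\ge P$. Since $d_N^2\ge|K|/(\operatorname{tr}S)^n$, we have $\lambda d_N^2\ge1$. The Lipschitz property of $\log\Psi$ then gives $c\Psi\le T_{s/\lambda}\Psi\le C\Psi$ for $0\le s\le1$. By (6.8), and by keeping only the term $j=0$ of $m$,

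$$|m_1|\le C\kappa^{-k-1}\exp(-\omega\operatorname{tr}S/2)\Psi,\qquad m\ge c\exp(-3\omega\operatorname{tr}S/4)\Psi.$$

At $v=Zb$ we have $e=\sqrt\lambda\,\rho^tb$, so $\int e^2\Psi\,\mathrm dv=C\lambda\|\rho\|^2=C\kappa/|K_0|$. By (6.12) and the Cauchy–Schwarz inequality,

$$Q(Z)\le\int\frac{e^2m_1^2}{m}\,\mathrm dv\le C\exp(-\omega\operatorname{tr}S/4)\,\kappa^{-2k-1}|K_0|^{-1}.$$

This gives (6.13), because $\kappa\ge1$.

For the other case, note that the smallest eigenvalue of $K_0$ is at least $|K_0|/(\operatorname{tr}S)^{n-1}$. Hence $1+\|\alpha\|^2\le2P/|K_0|$. By (2.1) and (6.8), for every $Z$,

$$Q(Z)\le\int e^2m\,\mathrm dv\le C\exp(-\omega\operatorname{tr}S/2)\,(1+\kappa^{-k})(\kappa+P)\,|K_0|^{-1}. \tag{6.14}$$

If $\kappa<P$, then $1+\kappa^{-k}\le2P^{2k+1}\min(\kappa^{-k},\kappa^{-2k-1})$. Powers of $P$ are absorbed by the exponential, so (6.13) holds in this case too.

*Step 4: integration over the design.* Let

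$$\nu(\mathrm dZ)=\exp(-\omega\operatorname{tr}S/8)\,|K_0|^{-1}\mathrm dZ.$$

Under the Gaussian factor alone, the Bartlett decomposition expresses $|K|$, up to scale, as a product of independent chi-square variables with $p,p-1,\ldots,p-n$ degrees of freedom. The first $n$ factors make up $|K_0|$. Weighting by $|K_0|^{-1}$ lowers each of their degrees of freedom by two. Thus $\nu$ is finite, and after normalization the degrees of freedom are

$$p-2,\ \ldots,\ p-n-1,\quad\text{and}\quad p-n.$$

Here we use $p\ge2n+1$. The factor with $p-n-1\ge n$ degrees of freedom has distribution function at most $Cx^{n/2}$. Every other factor has more than $n$ degrees of freedom, and so has a finite moment of order $-n/2$. Conditioning on those other factors gives

$$\nu(|K|\le x)\le Cx^{n/2}\qquad(x>0). \tag{6.15}$$

Since $k<n/2$, (6.14) and (6.15) show that the right side of (6.11) is finite. Moreover, (6.7), (6.13) and (6.15) give, for every integer $i$,

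$$\lambda^{n/2}\int_{2^i\le\kappa<2^{i+1}}Q(Z)\,\mathrm dZ\le C\,2^{in/2}\min\bigl(2^{-ik},2^{-i(2k+1)}\bigr)\le C\,2^{-|i|/2}. \tag{6.16}$$

*Step 5: conclusion.* For functions $\varphi$ of the observed data $(Z,y)$, define

$$\|\varphi\|_\lambda^2=\lambda^{n/2}\iint\varphi^2m\,\mathrm dv\,\mathrm dZ=\iint\varphi^2\mu_\lambda\,\mathrm dy\,\mathrm dZ,\qquad \mu_\lambda(Z,y)=\int m(Z,y/\sqrt\lambda,v_N)\,\mathrm dv_N.$$

Expanding the square in (6.11), and summing (6.16), we have for $J\ge1$

$$\|g\|_\lambda^2\le2\langle g,\bar e\rangle_\lambda,\qquad\|\bar e\|_\lambda\le C,\qquad\bigl\|\bar e\,I(|\log_2\kappa|>J)\bigr\|_\lambda\le C2^{-J/4}. \tag{6.17}$$

In particular, $\|g\|_\lambda\le C$.

The image of $\psi(b)\,\mathrm db$ under $b\mapsto Xb$ has a continuous density. Its maximum is attained at zero and is a constant multiple of $|K_0|^{-1/2}$. Consequently,

$$\mu_\lambda\le C(1+\kappa^{-k})\exp(-\omega\operatorname{tr}S/2)\,|K_0|^{-1/2}, \tag{6.18}$$

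$$\liminf_{\lambda\to\infty}\mu_\lambda\ge c\exp(-3\omega\operatorname{tr}S/4)\,|K_0|^{-1/2}. \tag{6.19}$$

First carry out the construction with $\omega=2/3$. The bound $\|g\|_\lambda\le C$, (6.19) and Fatou's lemma give

$$\iint g^2\exp(-\operatorname{tr}S/2)\,|K_0|^{-1/2}\,\mathrm dy\,\mathrm dZ<\infty. \tag{6.20}$$

Now carry it out with $\omega=1$. For fixed $J$, (6.18) gives

$$\bigl\|g\,I(|\log_2\kappa|\le J)\bigr\|_\lambda^2\le C2^{Jk}\iint_{|K|\le2^J/\lambda}g^2\exp(-\operatorname{tr}S/2)\,|K_0|^{-1/2}\,\mathrm dy\,\mathrm dZ.$$

By (6.20) and dominated convergence, this tends to zero as $\lambda\to\infty$. Split the inner product in (6.17) according to whether $|\log_2\kappa|\le J$, and apply the Cauchy–Schwarz inequality to each part. This yields

$$\limsup_{\lambda\to\infty}\|g\|_\lambda^2\le C2^{-J/4}.$$

As $J$ is arbitrary, $\|g\|_\lambda\to0$. Fatou's lemma and (6.19) now show that $g=0$ almost everywhere. ■
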